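# Exponential Lower Bounds for the L-Shaped Algorithm on Simple Recourse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For simple recourse problems with $m$ rows and $J$ values per row, Birge and Louveaux showed that their multicut algorithm needs at most $Jm+1$ major iterations, whereas the L-shaped algorithm has up to $(J+1)^m$ cuts to find. We show that this gap is real. With suitable unequal probabilities and a first stage of polynomial encoding length, the L-shaped algorithm generates $\lceil J/2\rceil^m$ cuts. Accepting a fixed error does not remove the difficulty. There are normalized problems of polynomial encoding length, with recourse function $\frac1m\sum_i|z_i|$, on which every iterate and every lower bound misses the optimal value by an absolute constant for $2^{\Omega(m/\log m)}$ iterations. Both results are in exact arithmetic. In all the iterations counted, the master solution and the simplex multipliers are unique.

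**Keywords:** stochastic programming, simple recourse, cutting plane methods, worst-case analysis.

## 1. Introduction

The L-shaped algorithm of Van Slyke and Wets [18] applies Kelley's cutting plane method [8] to the expected recourse function. Birge and Louveaux [3] proposed to keep separate cuts for the terms of that function. Their sharpest comparison concerns simple recourse, where the multicut bound is linear in the number of rows and the single-cut bound is exponential. Both are upper bounds obtained by counting facets, as are the later bounds for partial aggregation of Biel and Johansson [2]. They do not tell whether an algorithm can actually visit that many facets.

Computation has not settled the matter. The best level of aggregation varies with the problem [5, 17], and single cuts often work well on sums of positive parts with exponentially many facets [10, 11]. The usual theoretical evidence against Kelley's method is Nemirovski's example and its variants (see [6, Chapter XV], [14, Section 3.3.2], and the discussion in Lan [12]). These need exponentially many iterations at a fixed accuracy. However, their objectives are neither polyhedral nor separable, and their master problems have many optimal solutions, from which an adversary chooses afresh at each iteration.

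We prove two lower bounds for simple recourse problems of polynomial encoding length, in which the algorithm has no choices to make. The first matches the bound of [3] within a factor $2^m$, so the worst case is $\Theta(J^m)$ for each fixed $m$. The second holds at a fixed accuracy and matches the bound for $J=1$ within a factor $O(\log m)$ in the exponent. To our knowledge, neither was known.

Section 2 states the problem and the algorithm. Section 3 shows how a small first stage can make the algorithm enumerate a large family of cuts. Section 4 applies this to the number of major iterations, and Section 5 to the fixed accuracy case. Section 6 gives conclusions, and the appendix contains a probabilistic estimate.

## 2. Simple recourse and the L-shaped algorithm

The simple recourse problem is

$$\min\ cx+Q(z)\quad\text{s.t.}\quad Ax=b,\quad z=Tx,\quad x\ge0, \tag{1}$$

where $z\in R^m$ is the tender and

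$$Q(z)=\sum_{i=1}^m\psi_i(z_i),\qquad \psi_i(\zeta)=E\big[q_i^+(h_i-\zeta)^++q_i^-(\zeta-h_i)^+\big]. \tag{2}$$

The costs $q_i^\pm$ are fixed and positive, and each $h_i$ takes at most $J$ values. All data are rational.

Up to an additive constant, every convex piecewise linear function with at most $J$ breakpoints, a negative first slope and a positive last slope has the form of $\psi_i$. The breakpoints are the values of $h_i$, and the probabilities are proportional to the jumps in slope.

The breakpoints divide each axis into open intervals. A *cell* is a product of such intervals, and its *cut* is the affine function that equals $Q$ on it. There are at most $(J+1)^m$ cells. The recourse is complete, so feasibility cuts are not needed.

**L-shaped algorithm**

*Step 0.* Start with no cuts.

*Step 1.* Solve the master problem: minimize $cx+\theta$ subject to the constraints of (1) and to $\theta\ge\ell(z)$ for each stored cut $\ell$. If there are no cuts, minimize $cx$ and take $\theta=-\infty$.

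*Step 2.* Solve the second stage at the tender $z$ obtained. If $\theta\ge Q(z)$, stop. Otherwise store the cut given by the simplex multipliers and go to Step 1.

One pass through these steps is a *major iteration*. We call it *free of ties* if the master problem has a unique optimal solution and its tender lies in a cell. The multipliers are then unique as well.

The multicut algorithm for simple recourse [3, Section 5] adds at least one of $Jm$ possible constraints in each iteration but the last. It therefore solves every problem below exactly in at most $Jm+1$ major iterations.

## 3. Cut trees

Fix integers $B\ge2$ and $H\ge1$. A *leaf* is a word $t=t_1\cdots t_H$ over $\{0,\dots,B-1\}$. Leaves are ordered lexicographically. Every leaf except the last consists, in a unique way, of a word $v$, a digit $k\le B-2$, and a possibly empty string of digits $B-1$. We denote this leaf by $[v,k]$.

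**Definition.** A *cut tree* for $Q$ consists of

- a polytope $Z\subset R^m$ and a number $\eta>0$;
- a cut $\ell^\circ$ and a point $z^\circ$ of its cell, with $\ell^\circ(z^\circ)=1$ and $\ell^\circ\le0$ on $Z$;
- for each leaf $t$ except the last, a cut $\ell_t$ and a polyhedron $D_t$ contained in its cell.

For every leaf $t$ there must be a point $z^t\in Z$ such that:

(a) $z^t\in D_t$, unless $t$ is the last leaf;

(b) $\ell_{t'}(z^t)\le\ell^\circ(z^t)$ for all $t'<t$;

(c) for each $j$ and each $0\le k\le B-2$, with $v=t_1\cdots t_{j-1}$,

$$\ell_{[v,k]}(z^t)=\ell^\circ(z^t)\ \text{ if }k=t_j-1,\qquad \ell_{[v,k]}(z^t)\ge\ell^\circ(z^t)+\eta\ \text{ if }k\ge t_j.$$

The tree has *size* at most $S$ if $S$ bounds each of the following:

- $m$, $B$, $H$, and the encoding lengths of $\eta$, $\ell^\circ$ and $z^\circ$;
- the encoding length of a bounded linear system that projects onto $Z$;
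- the size of a Boolean circuit that computes $\ell_t$ and the inequalities of $D_t$ from $t$.

The points $z^t$ need only exist. They do not have to be computed.

**Proposition.** *Given a cut tree of size $S$, there is a bounded first stage, of encoding length polynomial in $S$ and containing a variable $s\in[0,1]$, with the following properties.*

(i) *Every feasible $x$ has tender $z=(1-s)\tilde z+sz^\circ$ for some $\tilde z\in Z$, and $cx$ is within $2^{-m}$ of $s/2-\ell^\circ(z)$. Each $z^t$ is the tender of a feasible point with $s=0$.*

(ii) *The first $B^H$ major iterations are free of ties. They generate $\ell^\circ$ and then all the $\ell_t$ in order.*

(iii) *The first tender is $z^\circ$. The iteration that generates $\ell_t$ has $s=0$, $z\in D_t\cap Z$ and $\theta=\ell^\circ(z)$.*

*This remains true if cuts that are slack at the current master solution are deleted.*

**Proof.** We use the standard linear encoding of circuits (see [4]). For variables in $[0,1]$, negation is written $y=1-y_1$, and conjunction is written

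$$y\le y_1,\qquad y\le y_2,\qquad y\ge y_1+y_2-1.$$

The product $p$ of a bit $y$ and a variable $\zeta\in[-\rho,\rho]$ is written $|p|\le\rho y$, $|p-\zeta|\le\rho(1-y)$.

Suppose that a circuit outputs, in binary, the integer coefficients of an inequality in bounded variables. These devices give a bounded linear system of polynomial size that imposes exactly that inequality whenever the inputs of the circuit are 0 or 1. We shall need no information about fractional inputs.

*The feasible set.* Introduce $z\in Z$ and variables $\lambda_{jr}\ge0$ with $\sum_{r=0}^{B-1}\lambda_{jr}=1$ for $j=1,\dots,H$. An integral row $\lambda_j$ encodes a digit. Let $\Lambda$, of polynomial length, bound all $|\ell_t-\ell^\circ|$ on $Z$.

For each $j$ and each $k\le B-2$, use a circuit with inputs $\lambda_1,\dots,\lambda_{j-1}$ to impose

$$\ell_{[v,k]}(z)-\ell^\circ(z)\ \ge\ \eta\sum_{r\le k}\lambda_{jr}-\Lambda\sum_{r\ge k+2}\lambda_{jr} \tag{3}$$

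whenever those inputs encode the word $v$. Row $\lambda_j$ and the later rows may be fractional here. Use one more circuit to impose $z\in D_t$ whenever all rows together encode a leaf $t$ other than the last.

These constraints define a polytope $X_0=\{\tilde x:E\tilde x\le e\}$. By (a) and (c), each $z^t$, together with the encoding of $t$, extends to a point of $X_0$.

The first-stage feasible set is

$$\{(\tilde x,s):E\tilde x\le(1-s)e,\ 0\le s\le1\}.$$

Its tender is the $z$-part of $\tilde x$ plus $sz^\circ$. Shifts, slack variables and one variable fixed at 1 bring it to the form (1).

*The cost.* Start with the cost $s/2-\ell^\circ(z)$. Break ties by minimizing, in this order,

$$\lambda_{1,B-1},\dots,\lambda_{1,0},\ \lambda_{2,B-1},\dots,\lambda_{2,0},\ \dots,\ \lambda_{H,0},$$

and then all remaining first-stage variables.

This rule can be built into the cost. Consider all master problems formed with cuts of the tree. Their vertices have encoding length bounded by one polynomial in $S$, whatever the number of cuts. Add $\varepsilon_0^i$ times the $i$th variable of the list to the cost, with $\varepsilon_0=2^{-\mathrm{poly}(S)}$ sufficiently small. The lexicographic minimum is then the unique optimum of each of these problems, and the cost changes by at most $2^{-m}$. This proves (i). We may now argue with the unperturbed cost and the lexicographic rule.

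*The iterations.* Since $\ell^\circ(z)\le s$, the cost is at least $-s/2$. It equals $-1/2$ only at $s=1$. The first iteration therefore has tender $z^\circ$ and generates $\ell^\circ$.

Suppose that $\ell^\circ$ and the cuts $\ell_{t'}$ with $t'<t$ have been generated, and that $t$ is not the last leaf. The master objective $\theta-\ell^\circ(z)+s/2$ is nonnegative. By (b), it vanishes at the point given by $z^t$ and the encoding of $t$. The master solution thus has $s=0$ and $\theta=\ell^\circ(z)$.

We show by induction on $j$ that its row $\lambda_j$ encodes $t_j$. Let the earlier rows encode $v=t_1\cdots t_{j-1}$. Lexicographic comparison with the encoding of $t$ gives $\lambda_{jr}=0$ for $r>t_j$. If $t_j=0$, we are done. Otherwise $[v,t_j-1]<t$, so the cut of that leaf is present. The left side of (3) for $k=t_j-1$ is then nonpositive, which forces $\lambda_{jr}=0$ for $r<t_j$.

Hence $z\in D_t$, and Step 2 finds $\ell_t$. Applying (3) at the last digit of $t$ that differs from $B-1$ gives $Q(z)=\ell_t(z)\ge\theta+\eta$. The algorithm therefore stores $\ell_t$ and continues.

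Finally, the only cuts whose presence was used are $\ell^\circ$ and the cuts $\ell_{[t_1\cdots t_{j-1},\,t_j-1]}$. Each of them either has just been generated or was tight at the preceding master solution. Deleting slack cuts does not affect the argument. ∎

## 4. The number of major iterations

**Theorem 1.** *For all $m\ge1$ and $J\ge3$, there is a problem (1)–(2), of encoding length polynomial in $m$ and $J$, on which the first $\lceil J/2\rceil^m$ major iterations of the L-shaped algorithm are free of ties and generate different cuts.*

**Proof.** We construct a cut tree with $B=\lceil J/2\rceil$ and $H=m$. Put $\delta=1/(4m)$ and $\tau=\delta/4$. Let $R$ be a sufficiently large absolute integer multiple of $m^2B$.

*The recourse function.* For $i\ge2$, let $\psi_i$ be the continuous function whose affine pieces, from left to right, are

$$P_0,\ P'_0,\ P_1,\ P'_1,\ \dots,\ P_{B-1},\ P'_{B-1}.$$

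The breakpoint between $P_k$ and $P'_k$ is $(1-\tau)R^k$. The breakpoint between $P'_k$ and $P_{k+1}$ is $2R^k$. For $k\le B-2$, the slope of $P_k$ is $-3R^{-k-1}$ and the slope of $P'_k$ is $-R^{-k-1}$. The last two pieces are

$$P_{B-1}=0,\qquad P'_{B-1}(\zeta)=\delta(\zeta R^{1-B}-1+\tau).$$

The function $\psi_1$ is the same, except that its zero piece extends to $R^B$ and its last piece is $\zeta R^{-B}-1$. All these functions are convex and have $2B-1\le J$ breakpoints.

Summing the decreases over the pieces gives $\psi_i(0)\le6B/R$. Consequently,

$$0\le P_k(0)\le6B/R,\qquad 0\le P'_k(0)\le 6B/R\qquad(k\le B-2). \tag{4}$$

*The cuts.* Take $Z=[0,2R^{B-1}]^m$, $\eta=1/2$, and

$$\ell^\circ(z)=z_1R^{-B}-1,\qquad z^\circ=(2R^B,\tfrac12R^{B-1},\dots,\tfrac12R^{B-1}).$$

For a word $v$ of length $j-1$ and $k\le B-2$, set

$$\ell_{[v,k]}(z)=\sum_{i<j}P_{v_i}(z_i)+P'_k(z_j)+\sum_{i>j}P'_{B-1}(z_i). \tag{5}$$

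*The points.* Fix a leaf $t$ and write $z_i=R^{t_i}u_i$. Consider first the triangular system

$$u_j+\sum_{i>j}\varphi_i=1\quad(j=1,\dots,m),\qquad 
\varphi_i=\begin{cases}\delta(1-\tau-u_i)&\text{if }t_i=B-1,\\ \delta(1-\tau)&\text{otherwise.}\end{cases} \tag{6}$$

With $y_j=1-\tau-u_j$, it reads $y_m=-\tau$ and

$$y_{j-1}=\begin{cases}(1+\delta)y_j&\text{if }t_j=B-1,\\ y_j+\delta(1-\tau)&\text{otherwise.}\end{cases}$$

Since $(1+\delta)^m<4/3$ and $\tau\le1/16$, we obtain

$$-\tfrac43\tau\le y_j\le-\tau\ \text{ if }t_i=B-1\text{ for all }i>j,\qquad \tau\le y_j\le\tfrac13\ \text{ otherwise.} \tag{7}$$

Now, for each $j$ with $t_j\ge1$, replace equation $j$ of (6) by

$$\ell^\circ(z)-\ell_{[t_1\cdots t_{j-1},\,t_j-1]}(z)=0.$$

By (4) and the values of the slopes, the coefficients and the constant term of the equation change by $O(mB/R)$ in total. The matrix of (6) differs from the identity by at most $1/4$ in the maximum row sum norm. The new system therefore has a unique solution, within $O(mB/R)\le\tau/10$ of the old one in each coordinate.

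Let $z^t$ be the corresponding point and put $D_t=\{z^t\}$. The signs in (7) are preserved, and $0.55\le u_j\le1.1$. In particular, $z^t\in Z$.

*Verification.* By (7), $z^t_j$ lies inside the interval of $P'_{t_j}$ if all later digits equal $B-1$, and inside the interval of $P_{t_j}$ otherwise. The only exception is the first coordinate of the last leaf. Comparison with (5) proves (a).

The following estimates hold at $z^t$ up to $O(B/R)$ per term. Their total error in any one comparison is below $0.05$.

- $\sum_{i>j}P'_{B-1}(z_i)-\ell^\circ(z)=u_j$.
- $P_k(z_i)=0$ for $k\ge t_i$, and $P'_k(z_i)=0$ for $t_i\le k\le B-2$.
- $P_k(z_i)\le-3u_i$ for $k<t_i$.
- $P'_k(z_i)=-u_i$ for $k=t_i-1$, and $P'_k(z_i)\le-3u_i$ for $k<t_i-1$.

If $v=t_1\cdots t_{j-1}$ and $k\ge t_j$, they give $\ell_{[v,k]}-\ell^\circ\ge u_j-0.05\ge1/2$. The equalities in (c) hold by construction, so (c) is proved.

Any leaf $[v,k]<t$ not covered by those equalities has $v_i<t_i$ for some $i<j$, or has $k<t_j-1$. For such a leaf,

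$$\ell_{[v,k]}(z^t)-\ell^\circ(z^t)\le-3(0.55)+1.1+0.05<0.$$

This proves (b).

All these data can be computed from $t$ in time polynomial in $m$ and $J$. The Proposition completes the proof. ∎

The function $Q$ depends only on the marginal distributions. We may take $h_2=\dots=h_m$ and couple them monotonically with $h_1$, which gives fewer than $2J$ joint realizations. For fixed $m$, the L-shaped algorithm can thus need $\Omega(K^m)$ major iterations on problems with $K$ realizations.

The theorem also bounds what can be gained by partial aggregation.

**Corollary.** *Let $J\ge3$. Fix a partition of the rows whose largest group has $g$ rows, and use one variable $\theta$ and one cut per group in each iteration. The worst-case number of major iterations lies between $\lceil J/2\rceil^g$ and $1+m(J+1)^g$.*

**Proof.** Each iteration but the last adds a new cut for some group, which gives the upper bound. For the lower bound, place the problem of Theorem 1 in a largest group and hold the other components of the tender constant. ∎

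## 5. The fixed accuracy case

The slopes and breakpoints in Theorem 1 range over many orders of magnitude. We now take

$$Q(z)=\frac1m\sum_{i=1}^m|z_i|. \tag{8}$$

This is (2) with $J=1$. It is also the expected recourse of a single row whose technology vector has $m$ equally likely realizations. Its cells are the open orthants, and its cuts are $a\cdot z/m$ with $a\in\{\pm1\}^m$. Below, $\|\cdot\|$ is the Euclidean norm.

**Theorem 2.** *There are absolute constants $\varepsilon,c_0>0$ with the following property. For every sufficiently large multiple $m$ of 4, there is a problem (1) with recourse function (8) and encoding length polynomial in $m$ such that:*

(i) *every feasible tender satisfies $\|z\|\le\sqrt m$, and the objective is within $2^{-m}$ of $F(z)=Q(z)-a\cdot z/(2m)$ for a fixed $a\in\{\pm1\}^m$;*

(ii) *the first $2^{c_0m/\log m}$ major iterations are free of ties;*

(iii) *in each of these iterations, the objective value of the iterate is at least $\varepsilon$ above the optimal value, and the lower bound $cx+\theta$ is at least $\varepsilon$ below it.*

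Condition (i) fixes the scale. On the ball in question, $0\le F\le3/2$, and the Lipschitz constant of $F$ times the radius is at most $3/2$.

We shall use a binary cut tree with nearly orthogonal cuts. Condition (c) makes up to $H$ of them exactly tight at $z^t$, while (b) requires exponentially many others to be satisfied there. Lemma 1 gives a cut at distance $d$ from the path of $t$ a slack proportional to $\sqrt d$. Lemma 3 shows that the errors caused by the other requirements can be made zero on the path and proportional to $\sqrt d$ away from it.

Let $B=2$. The *nodes* are the binary words of length less than $H$, arranged as a binary tree, together with two nodes $\circ$ and $*$ placed in a chain above the empty word. A *subtree* is a set of nodes closed under taking parents.

The *path* of a leaf $t$ consists of $\circ$, $*$ and the proper prefixes of $t$. For a given $t$, let $d_v$ be the distance in the tree from node $v$ to this path. Thus $0\le d_v\le H$.

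The first lemma rests on a tree code in the sense of Schulman [16]. We include the known random convolutional construction.

**Lemma 1.** *For $H\ge2$, there are rational vectors $f_v,\xi_t\in R^{32H}$ of norm at most 1, computed by circuits of size polynomial in $H$, such that*

$$f_v\cdot\xi_t=0\ \text{ if }d_v=0,\qquad f_v\cdot\xi_t\le-c_1\sqrt{\frac{d_v}{H\log H}}\ \text{ for all }v,$$

*where $c_1>0$ is absolute.*

**Proof.** Choose $G_0,\dots,G_{H-1}\in\mathbb F_2^{16}$ independently and uniformly. Give a word $v$ the symbols $\sigma_j(v)=\sum_{i\le j}v_iG_{j-i}$.

Suppose two words first differ at position $i$. The difference of their symbols at positions $i,\dots,i+d-1$ is uniform in $\mathbb F_2^{16d}$. By Hoeffding's inequality, it has fewer than $4d$ ones with probability at most $e^{-2d}$. This difference depends on the words only through a string of $d$ bits beginning with 1. Since $\sum_{d\ge1}2^{d-1}e^{-2d}<1$, we can fix the $G_r$ so that every such difference has at least $4d$ ones.

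Let $\xi_t$ list every bit of $\sigma_1(t),\dots,\sigma_H(t)$ and its complement. For a word $v$ of length $p$, define $f_v$ by

$$f_v\cdot\xi_t=-\sum_{j\le p}\frac{\operatorname{dist}(\sigma_j(v),\sigma_j(t))}{\lceil\sqrt{p-j+1}\,\rceil},$$

where dist is Hamming distance and $f_v$ has one nonzero entry for each bit of $\sigma_1(v),\dots,\sigma_p(v)$. Put $f_\circ=f_*=0$.

The inner product vanishes on the path. Off the path, $v$ and $t$ first differ at position $p-d_v+1$, so the inner product is at most $-4d_v/\lceil\sqrt{d_v}\,\rceil\le-2\sqrt{d_v}$. Finally, $\|\xi_t\|^2=16H$ and $\|f_v\|^2\le16(1+\ln H)$. Rational rescaling gives the result. ∎

The next lemma collects estimates of a standard kind and is proved in Appendix A. Part (i) is a version of Kashin's theorem [7]. The restriction to subtrees in (ii) and (iii) follows Baraniuk et al. [1].

**Lemma 2.** *There is an absolute integer $C$, and for each $\delta>0$ a constant $C_\delta\ge C$, such that the following hold.*

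(i) *If $n\ge Cr$, there is an $n\times r$ sign matrix $U$ with*

$$\|U\mu\|_1\ge n\|\mu\|/C,\qquad\|U\mu\|\le C\sqrt n\,\|\mu\|\qquad\text{for all }\mu. \tag{9}$$

(ii) *If $L\ge32H$ and $n\ge C_\delta L$, there are vectors $g_v\in\{\pm1\}^n$, one for each node, with this property. For every subtree $\Gamma$ with at most $2L$ nodes, the matrix with columns $g_v$, $v\in\Gamma$, satisfies (9), and*

$$\sum_{v\in\Gamma\setminus\{w\}}(g_v\cdot g_w/n)^2\le\delta^2\qquad\text{for all }w\in\Gamma. \tag{10}$$

(iii) *For the same $L$ and $n$, let rational vectors $\alpha_v\in[-\frac13,\frac13]^n$ be given, and let $\bar\alpha_v\in R^{3n}$ repeat each entry three times. There are vectors $p_v\in\{\pm1\}^{3n}$, with both signs present in each of the $n$ triples, such that the columns $e_v=p_v-\bar\alpha_v$, $v\in\Gamma$, satisfy the second inequality of (9) for every such $\Gamma$.*

*Circuits of polynomial size compute $g_v$ from $v$, and $p_v$ from $v$ and $\alpha_v$.*

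Fix a leaf. Call a set of nodes *light* if the sum of $d_v$ over the set is at most $L$. A light set and the path together lie in a subtree with at most $L+H+2\le2L$ nodes. The proof of the next lemma uses the weighted block decomposition of Rauhut and Ward [15].

**Lemma 3.** *Let the vector $\beta=(\beta_v)$ have norm at most 1 on every light set, and put $C_1=2C^2+2$. There is $y\in R^n$ with $\|y\|_\infty\le C_1$ and*

$$|g_v\cdot y/n-\beta_v|\le C_1\sqrt{d_v/L}\qquad\text{for every node }v.$$

**Proof.** For $\mu=(\mu_v)$, write $G\mu=\sum_v\mu_vg_v$ and $\omega=\sum_v|\mu_v|\sqrt{d_v/L}$. The vectors $\beta$ for which the conclusion holds form a compact convex set with support function $C_1(\|G\mu\|_1/n+\omega)$. It suffices to bound $\mu\cdot\beta$ by this quantity.

Sort the nodes off the path by decreasing $|\mu_v|/\sqrt{d_v}$. Split the list into consecutive light sets $\Gamma_0,\Gamma_1,\dots$ such that each but the last has $\sum d_v\ge L/2$. This is possible because $d_v\le L/2$. For $v\in\Gamma_{j+1}$, comparison with the weighted average over $\Gamma_j$ gives

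$$\frac{|\mu_v|}{\sqrt{d_v}}\le\frac2L\sum_{u\in\Gamma_j}|\mu_u|\sqrt{d_u}.$$

Add the path to $\Gamma_0$, and let $\mu^j$ be the restriction of $\mu$ to $\Gamma_j$. The last inequality implies

$$\|\mu^{j+1}\|\le2\sum_{u\in\Gamma_j}|\mu_u|\sqrt{d_u/L},\qquad\text{so}\qquad\sum_{j\ge1}\|\mu^j\|\le2\omega.$$

By (9), $\|G\mu^j\|_1\le Cn\|\mu^j\|$ for each $j$, and

$$\|\mu^0\|\le C\|G\mu^0\|_1/n\le C\|G\mu\|_1/n+2C^2\omega.$$

Hence $\mu\cdot\beta\le\sum_j\|\mu^j\|\le C_1(\|G\mu\|_1/n+\omega)$. ∎

**Proof of Theorem 2.** Let $n=m/4$. We use an integer constant $M$, put $\delta=1/M$, and take an integer $L=\Theta(H\log H)$. Both $M$ and the constant in $L$ are chosen below. The constants $C_2,\dots,C_5\ge1$ will be absolute integers that do not depend on those choices. Take $H$ as large as the condition $n\ge C_\delta L$ allows. Then $H=\Omega(m/\log m)$.

*The cuts.* Let $U$ be an $n\times32H$ matrix from Lemma 2(i). The set $\{U^{\mathsf T}\alpha/n:\|\alpha\|_\infty\le1/3\}$ has support function $\|U\mu\|_1/(3n)\ge\|\mu\|/(3C)$. Linear programming therefore yields, in polynomial time, vectors $\alpha_v\in[-\frac13,\frac13]^n$ with

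$$U^{\mathsf T}\alpha_v/n=f_v/(3C).$$

This is a Kashin representation in the sense of [13]. Take $g_v$ and $p_v$ from Lemma 2, and define

$$a_v=(p_v,g_v)\in\{\pm1\}^m.$$

The leaf $[v,0]$ receives the cut $a_v\cdot z/m$. We put $\ell^\circ(z)=a_\circ\cdot z/m$ and $z^\circ=a_\circ$. The vector $a_*$ will serve to bound the optimal value from below.

*The points.* Fix a leaf $t=[w,0]$. We first construct $z'\in R^{3n}$ with sign pattern $p_w$, whose $i$th triple sums to $(U\xi_t)_i$. Start from $p_w$, and in each triple add the required difference to an entry of the same sign as that difference. All entries of $z'$ then have absolute value at least 1, and $\|z'\|\le C_2\sqrt n$ by (9). For every node $v$,

$$p_v\cdot z'/n=f_v\cdot\xi_t/(3C)+e_v\cdot z'/n.$$

Let $\gamma_*=1$. Let $\gamma_v=1/H$ if $v0$ is a prefix of $t$, and let $\gamma_v=0$ at all other nodes. Then $\|\gamma\|\le2$. Define

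$$\beta_v=\gamma_v-e_v\cdot z'/n-\mathbf 1_{v\ne w}\,M\,g_v\cdot g_w/n.$$

By Lemma 2(iii) and (10), the norm of $\beta$ on any light set is at most $2+CC_2+M\delta=3+CC_2=C_3$.

Apply Lemma 3 to $\beta/C_3$ and multiply the result by $C_3$. This gives $y$ with $\|y\|_\infty\le C_4=C_1C_3$ such that the point

$$\hat z^t=(z',\ Mg_w+y)$$

satisfies, for every node $v$,

$$a_v\cdot\hat z^t/n=\frac{f_v\cdot\xi_t}{3C}+\gamma_v+M\,\mathbf 1_{v=w}+r_v,\qquad|r_v|\le C_4\sqrt{d_v/L}. \tag{11}$$

For the last leaf, make the same construction with the sign pattern $p_\circ$ and with all terms containing $M$ omitted. The resulting point has $Q(\hat z^t)\le C_5=C_2+C_4$.

Now choose $M=16C_5$ and $L\ge\max\{32H,\ (3CC_4/c_1)^2H\log H\}$. Lemma 1 and (11) give

$$a_v\cdot\hat z^t/n=\gamma_v+M\,\mathbf 1_{v=w}\ \text{ on the path},\qquad a_v\cdot\hat z^t\le0\ \text{ off the path}. \tag{12}$$

Since $M\ge C_4+1$, the point $\hat z^{[w,0]}$ has sign pattern $a_w$ and entries of absolute value at least 1. All the points $\hat z^t$ have norm $O(\sqrt m)$.

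*The cut tree.* Let $V$ be a $Cm\times m$ matrix from Lemma 2(i). The polytope $\{z:\|Vz\|_1\le m\lfloor\sqrt m\rfloor\}$ is the projection of a bounded system of polynomial size. It lies in the ball of radius $\sqrt m$ and contains the ball of radius $\sqrt m/(2C^2)$. Choose a rational constant $\kappa\in(0,1)$ so that it contains all the points $z^t=\kappa\hat z^t$. Set $\eta=\kappa/(4H)$ and

$$Z=\{z:\ \|Vz\|_1\le m\lfloor\sqrt m\rfloor,\ \ a_\circ\cdot z=0,\ \ a_*\cdot z/m\ge\kappa/4\},$$

$$D_{[w,0]}=\{z:\ (a_w)_iz_i\ge\kappa\text{ for all }i,\ \ a_w\cdot z/m\ge\kappa M/4\}.$$

Membership in $Z$ and conditions (a) and (c) follow from (12) and the sign pattern. If $[v,0]<t$, then either $v$ is off the path of $t$, or $v1$ is a prefix of $t$. In both cases (12) gives (b).

We have a cut tree of size polynomial in $m$, and we apply the Proposition. It gives $2^H$ iterations free of ties, which proves (ii). Since $\ell^\circ=0$ on $Z$, every feasible point has $\ell^\circ(z)=s$. This proves (i) with $a=a_\circ$.

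*The objective values.* At a feasible point, the cuts given by $a_\circ$ and $a_*$ show that

$$Q(z)\ge\max\{s,\ (1-s)\kappa/4-s\}\ge\kappa/12.$$

Also $F\ge Q/2$, and the point of the last leaf has $F\le\kappa C_5$. Up to $2^{-m}$, the optimal value therefore lies between $\kappa/24$ and $\kappa C_5$.

In iterations $2,\dots,2^H$, part (iii) of the Proposition gives

$$cx+\theta\le2^{-m},\qquad F(z)=Q(z)\ge\kappa M/4=4\kappa C_5.$$

Since $Q\le1$ on $Z$, it follows that $\kappa C_5\le1/4$. The first iteration has $F(z^\circ)=1/2$ and $\theta=-\infty$. Thus (iii) holds with $\varepsilon=\kappa/30$ for large $m$. ∎

## 6. Conclusions

The worst-case advantage of multiple cuts for simple recourse is a property of the algorithms, and not only of their known bounds. On the problems of Theorem 1, the L-shaped algorithm needs at least $\lceil J/2\rceil^m$ major iterations, against at most $Jm+1$ for the multicut algorithm. On those of Theorem 2, the multicut algorithm is exact after at most $m+1$ iterations, while neither bound of the L-shaped algorithm comes within a constant of the optimal value for $2^{\Omega(m/\log m)}$ iterations.

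These are worst-case results. The first stages are built for the purpose. Like the examples of Klee and Minty [9], they contain coefficients of exponentially different magnitudes, although of polynomial length, and we make no claim about randomly perturbed data. The problems of Theorem 2 come from a probabilistic argument. The factor $2^m$ between the bounds in Theorem 1, and the factor $\log m$ in the exponent of Theorem 2, remain open.

## Appendix A

We prove Lemma 2. Recall that the unit sphere in $R^r$ has a $\rho$-net with at most $(1+2/\rho)^r$ points.

Suppose first that all random choices are independent. The entries of $g_v$ are uniform signs. With probability $(1+3\alpha_{v,i})/2$, triple $i$ of $p_v$ is uniform among the three patterns with two plus signs. Otherwise it is uniform among the three patterns with one plus sign. Thus $e_v$ has mean zero. Fix a set $\Gamma$ of $r\le n$ columns.

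*Upper bounds.* For unit vectors $\mu$ and $\nu$, the quantity $\nu\cdot\sum_v\mu_ve_v$ is a sum of independent centered terms, one for each node and triple. The squares of their bounds sum to at most 12. By Hoeffding's inequality, it exceeds $16\sqrt n$ with probability at most $e^{-256n/24}$.

Using $1/4$-nets for $\mu$ and $\nu$, the operator norm is at most $32\sqrt n$, except with probability $9^{4n}e^{-256n/24}\le e^{-n}$. The same argument applies to the $g_v$.

*Lower bound.* For a unit vector $\mu$, each coordinate of $\sum_v\mu_vg_v$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. Hoeffding's inequality gives $\|\sum_v\mu_vg_v\|_1\ge n/16$, except with probability $e^{-n/128}$.

A $1/1024$-net and the upper bound extend this to $\|\sum_v\mu_vg_v\|_1\ge n\|\mu\|/32$ for all $\mu$. The additional failure probability is at most $2049^re^{-n/128}$. For large $C$, this proves (i).

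*Inequality (10).* Condition on $g_w$. For a unit vector $\mu$ indexed by $\Gamma\setminus\{w\}$, the sum $\sum_v\mu_v\,g_v\cdot g_w$ exceeds $\delta n/2$ with probability at most $e^{-\delta^2n/8}$. By a $1/2$-net, (10) fails for some $w\in\Gamma$ with probability at most $r5^re^{-\delta^2n/8}$.

The Catalan bound gives at most $16^L$ subtrees with at most $2L$ nodes. If $n\ge C_\delta L$ with $C_\delta$ large, the failure probabilities summed over all these subtrees are less than 1.

*Small circuits.* Each event above involves at most $2L$ nodes, so limited independence suffices. Identify the nodes with distinct elements of the field of order $2^n$. For each coordinate of $g$ and each triple of $p$, choose an independent uniform polynomial of degree less than $2L$ over that field. Use its value at $v$ as the source of randomness for node $v$. The values at any $2L$ nodes are independent and uniform.

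The six probabilities for a triple must be rounded to multiples of $2^{-n}$. This changes the means by $O(2^{-n})$ and adds at most $\sqrt n$ to the operator norm, which is absorbed in $C$. Hence some choice of the polynomials satisfies all the inequalities. With their coefficients fixed, $g_v$ and $p_v$ are computed by circuits of polynomial size. ∎
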